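# SHARP LIMITS TO THE CONVERGENCE OF NEWTON'S METHOD FOR CONSTANT RANK SYSTEMS WITH VALUES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Li proved the convergence of Newton's method for constant rank systems between Euclidean spaces under Lipschitz conditions with $L$ average. We determine how far their results extend when the domain is any finite-dimensional normed space and the residual is measured in a real Banach space $\mathbb Y$ with modulus of convexity $\delta$. Convergence for all small residuals, with a uniform radius, holds if and only if $t\int_0^tL\le\delta(Kt)$ for some $K$ and all small $t$. When $L(0+)>0$, the critical value of the scaled residual is exactly $\liminf_{\varepsilon\to0}8\delta(\varepsilon)/\varepsilon^2$, provided that $\mathbb Y$ is finite-dimensional or Fréchet smooth, or that the systems are $C^2$. In $L^p$ this value is $p-1$ for $1<p\le2$ and zero for all other $p$. Their linear-plus-quadratic error estimate holds with uniform constants only if $\mathbb Y$ is isomorphic to a Hilbert space.

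*Mathematics subject classification:* 49M15, 65H10, 65J15, 46B20.

*Key words:* Newton's method, Constant rank, Lipschitz condition with $L$ average, Modulus of convexity, Metric projection.

## 1. Introduction

Let $\mathbb X$ be a finite-dimensional real normed space, let $\mathbb Y$ be a real Banach space of dimension at least two, and let $f$ be a $C^1$ map from a ball of $\mathbb X$ to $\mathbb Y$. We consider the possibly inconsistent system

$$f(x)=0.\tag{1.1}$$

Newton's method moves from $x$ by a shortest vector $s$ that minimizes $\|f(x)+f'(x)s\|$. For Euclidean norms this step is given by the Moore–Penrose inverse, and the set $Z$ of fixed points is the set of least square solutions of (1.1).

Wang [19] used Lipschitz conditions with $L$ average to find the optimal convergence ball at a nonsingular zero. Li, Zhang and Jin [15] and Ferreira, Gonçalves and Oliveira [8] treated injective derivatives. Dedieu and Kim [5] studied analytic systems with constant rank derivatives, and Zeng [21] treated nonisolated zeros by truncating the derivative.

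Xu and Li [20] combined constant rank with the $L$ average conditions. Let $\beta$ bound $\|f'(\xi)^\dagger\|$ and let $\eta$ bound $\|f(\xi)\|$ on $Z$. Their Theorem 3.1 gives linear convergence to $Z$ when $\eta$ is small. For constant $L$ it also gives an estimate of the form

$$d(x_{n+1},Z)\le C\beta L\,d(x_n,Z)^2+C\beta^2L\eta\,d(x_n,Z),\tag{1.2}$$

where $C$ depends on the condition number of $f'$. Their Corollary 3.1 gives quadratic convergence when $\eta=0$. The problem is posed in [20] for Banach spaces, but all three conclusions are proved for Euclidean norms.

For other norms, quadratic convergence is known under strong uniqueness (Cromme [4], Jittorntrum and Osborne [12]). It is also known for convex composite problems in which the minimum of the outer function is reached, which for a norm means zero residual (Burke and Ferris [3], Li and Ng [14]). Diehl and Messerer [7] compute the local rate of an individual problem whose outer function is smooth. To our knowledge, it has not been determined for which norms and averages a small residual is enough, or how small it must be.

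We show that the three conclusions of [20] extend to three different classes of spaces. Let $\delta$ be the modulus of convexity of $\mathbb Y$, and put

$$\kappa=\kappa(\mathbb Y)=\liminf_{\varepsilon\to0}\frac{8\delta(\varepsilon)}{\varepsilon^2}.\tag{1.3}$$

1. Quadratic convergence for zero residual holds in every $\mathbb Y$ (Corollary 3.1), as the work just cited leads one to expect.

2. Convergence for small residuals, with a uniform radius, holds exactly when $t\int_0^tL\le\delta(Kt)$ for some $K$ and all small $t$ (Theorem 3.1 and Corollary 3.2). Suppose that $a=\beta^2\eta L(0+)>0$, and that $\mathbb Y$ is finite-dimensional or Fréchet smooth or the systems are $C^2$. Then the worst local contraction factor is exactly $a/\kappa$ for $a<\kappa$, and for $a>\kappa$ a global minimizer can be repelling (Theorem 3.2).

3. Estimate (1.2) holds with a constant depending only on $\mathbb Y$ exactly when $\kappa>0$ and the metric projections onto finite-dimensional subspaces are uniformly Lipschitz. This forces $\mathbb Y$ to be isomorphic to a Hilbert space (Theorem 3.3).

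The positive results need only the center Lipschitz condition. All the counterexamples satisfy the stronger radius Lipschitz condition assumed in [20].

Section 2 contains the definitions and the geometric lemmas. The three theorems are proved in Section 3. Section 4 treats the Kantorovich and Smale type conditions and the spaces $L^p$.

## 2. Notions and Auxiliary Results

For a subspace $E$, we write $y\perp E$ if $\|y+h\|\ge\|y\|$ for all $h\in E$. We write $y\perp v$ when $E=\mathbb Rv$.

For a linear operator $A:\mathbb X\to\mathbb Y$, let $A^\dagger y$ be the nonempty set of elements of least norm among the minimizers of $\|y-Ax\|$. Let $\beta(A)$ be the least constant such that

$$d(x,\ker A)\le\beta(A)\|Ax\|,\qquad x\in\mathbb X.$$

For Euclidean norms, $A^\dagger$ is the Moore–Penrose inverse and $\beta(A)=\|A^\dagger\|$. The familiar perturbation bound holds for all norms.

**Lemma 2.1.** *If $\operatorname{rank}B\le\operatorname{rank}A$ and $\beta(A)\|B-A\|<1$, then*

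$$\beta(B)\le\frac{\beta(A)}{1-\beta(A)\|B-A\|}.$$

*Proof.* Let $d(x,\ker B)=1$ and $W=\ker B+\mathbb Rx$. Then $\|Bu\|\le\|Bx\|\|u\|$ for $u\in W$, and $\dim W>\dim\ker A$. By the Krein–Krasnosel'skii–Milman lemma [13, Lemma IV.2.3], this inequality of dimensions yields a unit vector $u\in W$ with $d(u,\ker A)=1$. Hence $1\le\beta(A)(\|Bx\|+\|B-A\|)$, which gives the bound. □

The modulus of convexity of $\mathbb Y$ is

$$\delta(\varepsilon)=\inf\{1-\tfrac12\|y+z\|:\ \|y\|,\|z\|\le1,\ \|y-z\|\ge\varepsilon\},\qquad0\le\varepsilon\le2.$$

Thus, for $M>0$,

$$\tfrac12\|y+z\|\le M-M\delta(\|y-z\|/M)\qquad\text{if }\|y\|,\|z\|\le M.\tag{2.1}$$

We use two facts from Figiel [9]. For $0<\varepsilon_1\le\varepsilon_2\le2$ and an absolute constant $c_0>0$,

$$\frac{\delta(\varepsilon_1)}{\varepsilon_1}\le\frac{\delta(\varepsilon_2)}{\varepsilon_2},\qquad c_0\frac{\delta(\varepsilon_1)}{\varepsilon_1^2}\le\frac{\delta(\varepsilon_2)}{\varepsilon_2^2}.\tag{2.2}$$

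Nordlander's inequality $\delta(\varepsilon)\le1-\sqrt{1-\varepsilon^2/4}$, which is an equality in Hilbert spaces [18], gives $0\le\kappa\le1$.

We have $\kappa>0$ if and only if $\delta(\varepsilon)\ge c\varepsilon^2$ on $[0,2]$ for some $c>0$. In that case each $y$ has a unique nearest point $P_Ey$ in each finite-dimensional subspace $E$. Applying (2.1) to $y-h$ and $y-P_Ey$ gives

$$c\|h-P_Ey\|^2\le\|y-h\|\big(\|y-h\|-d(y,E)\big),\qquad h\in E.\tag{2.3}$$

The next lemma is a precise form of the familiar interpretation of $\kappa$ as the least curvature of the unit sphere. No smoothness of the norm is assumed.

**Lemma 2.2.** (i) *If $0<k<\kappa$, there is $\varepsilon_0>0$ such that*

$$\|y+v\|\ge\|y\|+\frac{k\|v\|^2}{2\|y\|}\qquad\text{whenever }y\ne0,\ y\perp v,\ \|v\|\le\varepsilon_0\|y\|.$$

(ii) *If $k>\kappa$, there are unit vectors $y\perp v$ and $\chi\in[0,k)$ such that*

$$\|y+sv\|=1+\tfrac12\chi s^2+o(s^2),\qquad s\to0.$$

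*Proof.* (i) Fix $k_1\in(k,\kappa)$. Let $y\perp v$ be unit vectors and put $\phi(s)=\|y+sv\|$. This function is convex and nondecreasing on $[0,\infty)$. Suppose that $\phi(\varepsilon)<1+k\varepsilon^2/2$. We derive a contradiction for all $\varepsilon$ below a bound independent of $y$ and $v$.

Put $\varepsilon'=(1-\sqrt\varepsilon)\varepsilon$. By convexity, the slopes of $\phi$ on $[0,\varepsilon']$ are at most $(\phi(\varepsilon)-1)/(\varepsilon-\varepsilon')\le\sqrt\varepsilon/2$. For $0\le s-h<s+h\le\varepsilon'$, set

$$y_\pm=y+(s\pm h)v,\qquad M=\|y_-\|,\qquad z=My_+/\|y_+\|.$$

Then $1\le M\le1+\varepsilon^2$ and $\|y_+-z\|=\|y_+\|-M\le h\sqrt\varepsilon$. So $\|y_--z\|$ differs from $2h$ by at most $h\sqrt\varepsilon$. Since $2\phi(s)\le\|y_-+z\|+\|y_+\|-M$, inequality (2.1) and definition (1.3) give, for small $\varepsilon$,

$$\phi(s-h)+\phi(s+h)-2\phi(s)\ge2M\delta(\|y_--z\|/M)\ge k_1h^2.$$

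Thus the continuous function $\phi(s)-k_1s^2/2$ is convex on $[0,\varepsilon']$. Its right derivative at $0$ is nonnegative. Hence $\phi(\varepsilon)\ge\phi(\varepsilon')\ge1+k_1\varepsilon'^2/2$, a contradiction for small $\varepsilon$. The assertion follows by homogeneity.

(ii) Fix $k_1\in(\kappa,k)$. For arbitrarily small $h>0$ we have $\delta(2h)<k_1h^2/2$. For such $h$ there are $y_0$ and a unit vector $v_0$ such that $\phi(s)=\|y_0+sv_0\|$ satisfies

$$\phi(\pm h)\le1,\qquad\phi(0)>1-k_1h^2/2.$$

Convexity gives $1-k_1h^2\le\phi\le1$ on $[-h,h]$. A convex function has a second order Taylor expansion almost everywhere, and

$$\int_{-h}^h(h-|s|)\phi''(s)\,ds\le\phi(h)+\phi(-h)-2\phi(0)<k_1h^2.$$

The integral of $h-|s|$ over $|s|<h-h^{3/2}$ is $h^2(1-h)$. This interval therefore contains a point $s_0$ at which the expansion holds and $\phi''(s_0)\le k_1/(1-h)$. By convexity, $b=\phi'(s_0)$ satisfies $|b|\le k_1h^2/h^{3/2}=k_1\sqrt h$.

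Put $M=\phi(s_0)\le1$, $y=(y_0+s_0v_0)/M$ and $v_1=v_0-by$. Then

$$\|y+sv_1\|=\frac{1-bs}{M}\,\phi\Big(s_0+\frac{Ms}{1-bs}\Big)=1+\tfrac12M\phi''(s_0)s^2+o(s^2).$$

Since $\|v_1\|\ge1-|b|$, the vector $v=v_1/\|v_1\|$ has the required expansion with $\chi<k$ when $h$ is small. The expansion and convexity imply $y\perp v$. □

Inequality (2.3) bounds the change in a metric projection by the square root of the change in the data; see Björnestål [2] for estimates of this kind. To obtain exact constants we need a slightly better bound.

**Lemma 2.3.** *Let $\kappa>0$, let $E$ be finite-dimensional, and let $0\ne\rho\perp E$. Let $0<\tau_i\to0$ and let $\{w_i\}$ be bounded. Suppose that $\{w_i\}$ is relatively compact, or that the norm is Fréchet differentiable at $\rho$. Then*

$$\|P_E(\rho+\tau_iw_i)\|=o(\sqrt{\tau_i}).$$

*Proof.* In the compact case we may pass to subsequences and assume $w_i\to w$. It suffices to find, for each $\varepsilon>0$, a vector $h\in E$ such that

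$$\|\rho+\tau_i(w_i-h)\|\le d(\rho+\tau_iw_i,E)+\varepsilon\tau_i\tag{2.4}$$

for large $i$. Indeed, (2.3) then gives $\limsup c\|P_E(\rho+\tau_iw_i)\|^2/\tau_i\le\varepsilon\|\rho\|$.

Suppose that the norm has Fréchet derivative $j$ at $\rho$. Then $\|j\|=1$, $j(\rho)=\|\rho\|$ and $j|_E=0$. Hence

$$d(\rho+\tau_iw_i,E)\ge\|\rho\|+\tau_ij(w_i)=\|\rho+\tau_iw_i\|-o(\tau_i),$$

and $h=0$ works.

In the compact case, let $b$ be the right derivative at $0$ of the convex function $\phi(\tau)=d(\rho+\tau w,E)$. Choose $\sigma>0$ with $\phi(\sigma)\le\|\rho\|+\sigma(b+\varepsilon/2)$, and put $h=P_E(\rho+\sigma w)/\sigma$. For $0<\tau\le\sigma$, convexity gives

$$\|\rho+\tau(w-h)\|\le\|\rho\|+\tau(b+\varepsilon/2)\le\phi(\tau)+\varepsilon\tau/2.$$

At $\tau=\tau_i$, replacing $w$ by $w_i$ changes the two ends by $o(\tau_i)$. This proves (2.4). □

Let $L:(0,\infty)\to(0,\infty]$ be nondecreasing and finite near $0$, and write

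$$\Lambda(t)=\int_0^tL(\mu)\,d\mu,\qquad L_0=L(0+).$$

We allow $L_0=0$. For a $C^1$ map $f$ on an open ball $U=\mathbf B(\xi_0,R)$, where $0<R\le\infty$, put

$$Z=\{\xi\in U:\ f(\xi)\perp\operatorname{im}f'(\xi)\}.$$

This set is closed in $U$.

**Definition 2.1.** *Let $\beta>0$ and $\eta\ge0$. We call $f$ a system of type $(L,\beta,\eta)$ if $f'$ has constant rank on $U$, $\xi_0\in Z$, and every $\xi\in Z$ satisfies*

$$\beta(f'(\xi))\le\beta,\qquad\|f(\xi)\|\le\eta,\qquad\|f'(x)-f'(\xi)\|\le\Lambda(\|x-\xi\|)\quad(x\in U).$$

The last inequality is the center Lipschitz condition with $L$ average. The radius Lipschitz condition is

$$\|f'(x)-f'(\xi+\tau(x-\xi))\|\le\int_{\tau\|x-\xi\|}^{\|x-\xi\|}L(\mu)\,d\mu,\qquad0\le\tau\le1.\tag{2.5}$$

For $\xi\in Z$, let $F_\xi$ be the connected component of $\xi$ in $f^{-1}(f(\xi))$.

**Lemma 2.4.** *If $f'$ has constant rank, then $F_\xi$ is a $C^1$ submanifold, closed in $U$, with tangent space $\ker f'(\zeta)$ at $\zeta$. The space $\operatorname{im}f'(\zeta)$ is the same for all $\zeta\in F_\xi$. In particular, $F_\xi\subset Z$.*

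*Proof.* This is the usual rank theorem argument. Let $\Pi$ be a bounded linear projection onto $\operatorname{im}f'(\zeta)$. Near $\zeta$, the map $h=\Pi f$ is a submersion, and $\ker h'=\ker f'$ by equality of ranks. Hence $f=g\circ h$ locally, where $g$ is $C^1$ and $\Pi g$ is the identity. The local fibres of $f$ and $h$ therefore coincide, and $\operatorname{im}f'(x)=\operatorname{im}g'(h(x))$ is constant on them. Connectedness completes the proof. □

## 3. Convergence Theorems and Their Sharpness

A *Newton iterate* of $x$ is any point

$$x_+\in x-f'(x)^\dagger f(x).\tag{3.1}$$

A Newton sequence is obtained by repeating (3.1), and all statements below hold for every choice of iterates. We have $x_+=x$ exactly when $x\in Z$.

Replacing $f$ by $\beta f$ preserves the iterates and changes the type $(L,\beta,\eta)$ to $(\beta L,1,\beta\eta)$. We therefore take $\beta=1$ in the proofs of this section.

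We begin with a lemma on a single step. Let $\xi\in Z$ and $t>0$ satisfy

$$\overline{\mathbf B}(\xi,6t)\subset U,\qquad\|x-\xi\|\le t.\tag{3.2}$$

For $x\in\mathbf B(\xi_0,R/8)\setminus Z$, this holds with $t=d(x,Z)$ and $\xi$ a nearest point of $Z$. We use the notation

$$A=f'(\xi),\qquad B=f'(x),\qquad\rho=f(\xi),\qquad\theta=\Lambda(t),$$

$$w=f(x)-\rho-B(x-\xi),\qquad r=\rho+w+B(x_+-\xi),\qquad e=\|B(x_+-\xi)\|.$$

The vector $r$ is the residual of the linearized problem, so $r\perp\operatorname{im}B$. Let $z$ be a solution of least norm of $Bz=B(x_+-\xi)$.

**Lemma 3.1.** *Let $f$ be of type $(L,1,\eta)$, and assume (3.2) and $\theta\le1/2$. Then $\|w\|\le2\theta t$, $\|z\|\le e/(1-\theta)$, and the following hold.*

(i) *We have*

$$e\le2\|\rho\|+4\theta t,\qquad(\eta+t)\,\delta\Big(\frac e{\eta+t}\Big)\le\theta(4t+e).\tag{3.3}$$

(ii) *If $e\le(1-\theta)t$, then*

$$\|x_+-x\|\le2t,\qquad d(x_+,F_\xi)\le e+9t\Lambda(3t).\tag{3.4}$$

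(iii) *Suppose that $\kappa>0$. Put $E=\operatorname{im}A$ and $\omega=\|P_E(\rho+w)\|$, and choose $u$ with $Au=-P_E(\rho+w)$ and $\|u\|\le\omega$. Then $r_0=\rho+w+Au$ satisfies $r_0\perp E$, and*

$$\big(\|r+B(u-z)\|-\|r\|\big)+\big(\|r_0+A(z-u)\|-\|r_0\|\big)\le\theta(\|u\|+\|z\|).\tag{3.5}$$

*Proof.* On the segment from $\xi$ to $x$ we have $\|f'-B\|\le2\theta$, which bounds $w$. Lemma 2.1 bounds $z$.

(i) Put $M=\|\rho\|+2\theta t\le\eta+t$. Then $\|r\|\le\|\rho+w\|\le M$, so $e\le2M$. Since $\rho\perp\operatorname{im}A$, the midpoint of $r$ and $\rho+w$ satisfies

$$\|\rho+w+\tfrac12Bz\|\ge\|\rho\|-2\theta t-\theta e.$$

Now (2.1) gives $M\delta(e/M)\le\theta(4t+e)$. By (2.2) we may replace $M$ by $\eta+t$.

(ii) The vector $z-(x-\xi)$ has the same image under $B$ as $x_+-x$. The least norm property therefore gives $\|x_+-x\|\le\|z\|+t\le2t$, and so $\|x_+-\xi\|\le3t$.

By (3.2), $x_+$ has a nearest point $\zeta$ in $F_\xi$, and $\|x_+-\zeta\|\le3t$. For $v\in\ker f'(\zeta)$, Lemma 2.4 provides a curve $\zeta+sv+o(s)$ in $F_\xi$. Hence

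$$\|x_+-\zeta-sv\|\ge\|x_+-\zeta\|-o(|s|),$$

and convexity gives $x_+-\zeta\perp\ker f'(\zeta)$. Since $\zeta\in Z$ and $f(\zeta)=\rho$, we obtain

$$\begin{aligned}\|x_+-\zeta\|&\le\|f'(\zeta)(x_+-\zeta)\|\le\|f(x_+)-\rho\|+3t\Lambda(3t)\\&\le\|A(x_+-\xi)\|+6t\Lambda(3t)\le e+9t\Lambda(3t).\end{aligned}$$

(iii) Apply the triangle inequality to the identities

$$r+B(u-z)=r_0+(B-A)u,\qquad r_0+A(z-u)=r-(B-A)z,$$

and add the results. □

The first theorem compares the average with the modulus of convexity at a given distance $t$ from $Z$. Its sufficient condition (3.6) and its obstruction (3.7) differ only by an absolute factor in the argument of $\delta$.

**Theorem 3.1.** *Let $L$, $\beta$, $\eta$ and $t>0$ be given.*

(i) *Suppose that $\beta\Lambda(3t)\le1/36$. If $t<16\beta\eta$, suppose also that*

$$t\Lambda(t)\le\eta\,\delta\Big(\frac t{68\beta\eta}\Big).\tag{3.6}$$

*Then, for every system of type $(L,\beta,\eta)$ and all $\xi\in Z$ and $x$ satisfying (3.2),*

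$$\|x_+-x\|\le2t,\qquad d(x_+,Z)\le d(x_+,F_\xi)\le t/2.$$

(ii) *Suppose that $\beta\Lambda(t)<1$, $16t\le\beta\eta$ and*

$$t\Lambda(t)>\eta\,\delta\Big(\frac{16t}{\beta\eta}\Big).\tag{3.7}$$

*Then there is a system $f:\mathbb R\to\mathbb Y$ of type $(L,\beta,\eta)$, satisfying (2.5), for which $Z=\{0\}$ and $0$ is the unique global minimizer of $\|f\|$. Every Newton sequence with $|x_0|\ge t$ has period two from $x_1$ on and satisfies $|x_n|\ge t$ for all $n$.*

*Proof.* (i) By (3.4), it suffices to show that $e\le t/4$. If $t\ge16\eta$, this follows from the first inequality in (3.3). Otherwise, suppose that $e>t/4$. Then $e/(\eta+t)\ge t/(68\eta)$, so (2.2) and (3.3) give

$$\frac{68\eta}t\,\delta\Big(\frac t{68\eta}\Big)\le\frac{\eta+t}e\,\delta\Big(\frac e{\eta+t}\Big)\le17\theta.$$

This contradicts (3.6).

(ii) Put $\varepsilon=16t/\eta$ and choose $\delta_0$ with $\delta(\varepsilon)<\delta_0<t\Lambda(t)/\eta$. In particular, $\delta_0<\varepsilon/16$. There are $y_0,h\in\mathbb Y$ with

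$$\|y_0\pm h\|\le1,\qquad\|h\|\ge\varepsilon/2,\qquad\|y_0\|\ge1-\delta_0.$$

Let $y=y_0/\|y_0\|$, and let $j$ be a functional with $\|j\|=j(y)=1$. Then $|j(h)|\le\delta_0$. So $h_1=h-j(h)y$ satisfies $\|h_1\|\ge\varepsilon/4$ and $\|y\pm h_1\|\le1+2\delta_0$. For $v=h_1/\|h_1\|$ we obtain, by convexity,

$$j(v)=0,\qquad\Big\|y\pm\frac{4t}\eta v\Big\|\le1+2\delta_0.\tag{3.8}$$

Define

$$f(x)=(\eta+g(x))y+xv,\qquad g(x)=\int_0^{|x|}\Lambda(\min\{s,t\})\,ds.$$

The derivative has rank one and satisfies (2.5) at $0$. Applying $j$ shows that $0\in Z$ and that $\|f(x)\|\ge\eta+g(x)$. Since $0\le xg'(x)-g(x)\le t\Lambda(t)<\eta$, for $x\ne0$ we have

$$\|f(x)-f'(x)x\|=\eta+g(x)-xg'(x)\le\eta<\|f(x)\|.\tag{3.9}$$

Thus $Z=\{0\}$, and $f$ has the required type.

The map $f$ is affine on $[t,\infty)$. From every $x\ge t$, the method therefore minimizes the same convex function

$$m(s)=\|\alpha(s)y+sv\|,\qquad\alpha(s)=\eta+g(t)+\Lambda(t)(s-t).$$

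We have $\alpha(-2t)\ge\eta-3t\ge\eta/2$. Hence (3.8) gives

$$\begin{aligned}m(-2t)&\le\alpha(-2t)-\frac\eta2+\frac\eta2\Big\|y-\frac{4t}\eta v\Big\|\\&\le\alpha(-2t)+\eta\delta_0<\alpha(-t)\le m(-t).\end{aligned}$$

So the minimizers of $m$ form a compact interval in $(-\infty,-t)$. Its right endpoint is the Newton iterate of every $x\ge t$. In the same way, all $x\le-t$ have a common iterate in $(t,\infty)$. These two points form the cycle. □

Cycles of period two are the traditional way to show that a convergence ball is optimal [19, 8]. Here the flatness of the norm produces them, and they can lie arbitrarily close to the solution.

**Corollary 3.1.** *Suppose that the hypotheses of Theorem 3.1(i) hold for all $0<t\le t_0$. For every system of type $(L,\beta,\eta)$, every Newton sequence with $\|x_0-\xi_0\|<\min\{t_0,R/40\}$ converges to a point of $Z$, and $d_n=d(x_n,Z)$ satisfies $d_{n+1}\le d_n/2$.*

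*If $\eta=0$, this applies in every $\mathbb Y$ whenever $\beta\Lambda(3t_0)\le1/36$, and*

$$d_{n+1}\le13\beta d_n\Lambda(3d_n).$$

*Proof.* By induction, $d_n\le2^{-n}d_0$, $\|x_{n+1}-x_n\|\le2d_n$ and $\|x_n-\xi_0\|\le5\|x_0-\xi_0\|<R/8$. So the sequence is Cauchy and its limit lies in $Z$. The last estimate follows from (3.3) and (3.4). □

**Corollary 3.2.** *For given $\mathbb Y$, $L$ and $\beta$, the following are equivalent.*

(a) *There are $\eta,t_0>0$ such that, for every system of type $(L,\beta,\eta)$, every Newton sequence with $\|x_0-\xi_0\|<\min\{t_0,R/40\}$ converges to a point of $Z$.*

(b) *There is $K>0$ such that $t\Lambda(t)\le\delta(Kt)$ for all small $t>0$.*

*If $L_0>0$, both are equivalent to $\kappa>0$.*

*Proof.* Assume (a). We may decrease $\eta$ so that $\eta\le1$. Theorem 3.1(ii) then forces $t\Lambda(t)\le\delta(16t/\eta)$ for all small $t$.

Assume (b), and choose $\eta>0$ with $68K\eta\le1$ and $(68K)^2\eta\le c_0$. For small $t$, (2.2) gives

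$$\eta\,\delta\Big(\frac t{68\eta}\Big)\ge\frac{c_0}{(68K)^2\eta}\,\delta(Kt)\ge t\Lambda(t).$$

So Corollary 3.1 applies. The last assertion follows from $t\Lambda(t)\sim L_0t^2$. □

We now determine the exact threshold and rate. We call $\mathbb Y$ *Fréchet smooth* if its norm is Fréchet differentiable away from $0$.

**Theorem 3.2.** *Put $a=\beta^2\eta L_0$.*

(i) *Let $f$ be of type $(L,\beta,\eta)$ with $a<\kappa$. Suppose that $\mathbb Y$ is finite-dimensional, or that $\mathbb Y$ is Fréchet smooth, or that $f$ is $C^2$. For each $\nu\in(a/\kappa,1)$ there is $R_0>0$ such that every Newton sequence starting in $\mathbf B(\xi_0,R_0)$ converges to a point of $Z$ and satisfies*

$$d(x_{n+1},Z)\le\nu\,d(x_n,Z).$$

(ii) *Let $\mathbb Y$ be arbitrary, and let $\nu>0$ satisfy $\nu\kappa<a$. There is a quadratic polynomial $f:\mathbb R\to\mathbb Y$ whose norm has its unique global minimum at $0$, with the following properties. On an interval about $0$ it is of type $(L,\beta,\eta)$, satisfies (2.5), and has $Z=\{0\}$. Moreover,*

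$$|x_+|\ge\nu|x|\qquad\text{for all sufficiently small }x.$$

*In particular, the minimizer can be repelling whenever $a>\kappa$.*

*Proof.* (i) Put $F=F_{\xi_0}$. Consider any sequence of points $x\notin F$ tending to $\xi_0$, with any choice of iterates. Apply Lemma 3.1 with $\xi$ a nearest point of $F$ and $t=d(x,F)$. By Lemma 2.4, $\rho$ and $E$ do not vary along the sequence. We claim that

$$\limsup e/t\le a/\kappa.\tag{3.10}$$

For $\rho=0$ this follows from (3.3), so let $\rho\ne0$.

We have $\theta=(L_0+o(1))t$. By (3.3), $ce^2\le(\eta+t)\theta(4t+e)$, and hence $e=O(t)$.

The vectors $w/t^2$ are bounded, so they form a relatively compact set if $\dim\mathbb Y<\infty$. They also do so if $f$ is $C^2$, because $\dim\mathbb X<\infty$ and

$$w=-\tfrac12f''(\xi_0)(x-\xi,x-\xi)+o(t^2).$$

In all three cases Lemma 2.3 applies and gives $\omega=o(t)$. Consequently $r,r_0\to\rho$, and

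$$\|B(u-z)\|=e+o(t),\qquad\|A(z-u)\|=e+o(t),\qquad\|u\|+\|z\|\le e+o(t).$$

Apply Lemma 2.2(i) to both terms on the left of (3.5). For every $0<k<\kappa$ we obtain

$$\frac k{\|\rho\|}\,e^2\le L_0te+o(t^2).$$

This proves (3.10).

By (3.10) and (3.4), there is $R_1>0$ such that

$$d(x_+,F)\le\nu\,d(x,F),\qquad\|x_+-x\|\le2d(x,F),\qquad x\in\mathbf B(\xi_0,R_1).$$

The points of $Z$ in this ball are fixed, so they belong to $F$. Thus $d(\cdot,Z)=d(\cdot,F)$ on $\mathbf B(\xi_0,R_1/2)$. Summing the step lengths shows that $R_0=(1-\nu)R_1/6$ has the required property.

(ii) Choose $k>\kappa$ with $\nu k<a$, and take $y,v,\chi$ from Lemma 2.2(ii). Define

$$f(x)=\big(\eta+\tfrac12L_0x^2\big)y+xv.\tag{3.11}$$

Since $y\perp v$, we have $\|f(x)\|\ge\eta+L_0x^2/2$. The computation (3.9) gives $Z=\{0\}$ on the interval $L_0x^2<2\eta$. The derivative has rank one, and (2.5) holds because $L_0\le L$.

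The iterate $x_+$ minimizes the convex function

$$m(s)=\big\|\big(\eta-\tfrac12L_0x^2+L_0xs\big)y+sv\big\|.$$

For fixed $\mu$, as $x\to0$,

$$m(-\mu x)=\eta+\frac{x^2}\eta\Big(-\frac a2-a\mu+\frac{\chi\mu^2}2\Big)+o(x^2).$$

The expression in parentheses is strictly decreasing for $0\le\mu\le a/k$. Hence $m(-ax/k)<m(-\nu x)$ for small $x\ne0$. By convexity, every minimizer $s$ satisfies $-s/x>\nu$. □

**Remark 3.1.** The examples in Theorems 3.1(ii) and 3.2(ii) can be placed in any nonzero $\mathbb X$ by composing them with a linear functional of norm one. The set $Z$ then becomes a hyperplane section of $U$. So no choice of norm on $\mathbb X$ improves the threshold.

Also, let $a>\kappa$, take $\chi<a$, and reverse the sign of $L_0$ in (3.11). Then $\|f(x)\|=\eta-(a-\chi)x^2/(2\eta)+o(x^2)$. Above the threshold, a point of $Z$ can therefore be a strict local maximizer of the residual.

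**Remark 3.2.** The rate in Theorem 3.2(i) can fail if none of the three side conditions holds. Let $|\cdot|$ be the Hilbert norm on $\mathbb R^2\oplus\ell^2$, let $\varepsilon_i=4^{-i}$ for $i\ge1$, and define

$$\|(\alpha,s,u)\|^2=|(\alpha,s,u)|^2+\max\Big\{|\alpha|,\ \sup_i|\alpha+u_i-\varepsilon_is|\Big\}^2.$$

The parallelogram law gives $\kappa>0$. Take a smooth function $\varphi$, supported in $[1/2,2]$ and equal to $1$ near $1$. For large $T$ put

$$f(x)=\big(1,\ x,\ (\varepsilon_i^2\varphi(x/(T\varepsilon_i)))_i\big).$$

Then $f'$ has Lipschitz constant $O(T^{-2})$. Near $0$ we therefore have $a=O(T^{-2})$, and $Z=\{0\}$ by Theorem 3.1(i).

At $x=T\varepsilon_i$, the squared linearized residual at $s$ is at least

$$2+\varepsilon_i^4+s^2+2\varepsilon_i\max\{\varepsilon_i-s,0\}.$$

This bound has its unique minimum at $s=\varepsilon_i$, where it is attained. Thus $x_+=x/T$, and $1/T>a/\kappa$ for large $T$. Without a side condition, our results locate the threshold only up to an absolute factor, through Corollary 3.1 and Theorem 3.2(ii).

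It remains to consider (1.2). The link between Lipschitz projections and linear projections used below is due to Lindenstrauss [16]; see also Holmes and Kripke [11].

**Theorem 3.3.** *The following properties of $\mathbb Y$ are equivalent.*

(a) *There is $C>0$ with the following property. For every $\mathbb X$, every system of type $(L,\beta,\eta)$ with constant $L$, and every $x\in\mathbf B(\xi_0,R/8)$, writing $t=d(x,Z)$, we have*

$$d(x_+,Z)\le C\beta L(t^2+\beta\eta t)\qquad\text{whenever }C\beta L(t+\beta\eta)\le\tfrac12.$$

(b) *We have $\kappa>0$, and the metric projections onto the finite-dimensional subspaces of $\mathbb Y$ have a common Lipschitz constant $M$.*

*If these properties hold, then $\mathbb Y$ is isomorphic to a Hilbert space.*

*Proof.* Assume (b), and put $C=8M+18/c+27$, with $c$ as in (2.3). The case $t=0$ is trivial. Otherwise Lemma 3.1 applies with $\theta=Lt\le1/2$. Since $P_E\rho=0$, we have $\omega\le2M\theta t$. Also $\omega\le2\|\rho+w\|$, so

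$$\|r+B(u-z)\|\le\|r_0\|+\theta\omega\le2(\eta+t).$$

Both terms on the left of (3.5) are nonnegative. Applying (2.3) to $r$ and the subspace $\operatorname{im}B$, we get

$$c\|B(z-u)\|^2\le2(\eta+t)\theta(\omega+2e).$$

If $e>4\omega$, then $\|B(z-u)\|\ge e/2$, and it follows that $e\le18(\eta+t)\theta/c$. In every case, therefore,

$$e\le(8M+18/c)Lt(t+\eta)\le t/2.$$

Now (3.4) proves (a).

Conversely, assume (a). If $\kappa=0$, then Theorem 3.2(ii), with $\beta=L=\nu=1$ and $0<\eta<1/(4C)$, gives a contradiction. Hence $\kappa>0$.

Let $E\ne\{0\}$ be finite-dimensional, and let $y_1\ne y_2$. Put $\rho=y_1-P_Ey_1$ and $w=y_2-y_1$. Then

$$\rho\perp E,\qquad P_E(\rho+w)=P_Ey_2-P_Ey_1.$$

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and put $K=\sup|\varphi''|$. Take $\mathbb X=E$, a unit vector $v\in E$, and a functional $\psi$ on $E$ with $\|\psi\|=\psi(v)=1$. For large $t$, define

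$$f(x)=\rho+x+\varphi(\psi(x)/t)\,w,\qquad x\in E.$$

Its derivative is injective everywhere and has Lipschitz constant $L=K\|w\|/t^2$.

We check that $Z=\{0\}$. On $\|x\|<t/2$ we have $f(x)=\rho+x$, and uniqueness of best approximation shows that $0$ is the only point of $Z$ there. On $\|x\|\ge t/2$ we have $\|f(x)\|\ge t/2-\|\rho\|-\|w\|$, whereas $\|f(x)-f'(x)x\|$ is bounded independently of $x$ and $t$. So these points are not in $Z$ when $t$ is large.

Thus $f$ is of type $(L,1,\|\rho\|)$. The Newton iterate of $tv$ is $-P_E(\rho+w)$. Since $L(t+\|\rho\|)\to0$ as $t\to\infty$, property (a) gives

$$\|P_E(\rho+w)\|\le CK\|w\|(1+\|\rho\|/t)$$

for all large $t$. This proves (b) with $M=CK$.

Finally, assume (b), and let $E\subset G$ be finite-dimensional subspaces. By Rademacher's theorem, $P_E|_G$ is differentiable at some point. Since $P_E(y+h)=P_Ey+h$ for $h\in E$, its derivative there is a linear projection $Q_G$ of $G$ onto $E$, of norm at most $M$.

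Take the pointwise limit of $Q_G$ along an ultrafilter containing the tails of the inclusion order on the spaces $G$. The limit exists because $\dim E<\infty$, and it is a linear projection of $\mathbb Y$ onto $E$ of norm at most $M$. By the theorem of Lindenstrauss and Tzafriri [17] (see also [1, Section 12.4]), a Banach space whose finite-dimensional subspaces are ranges of uniformly bounded projections is isomorphic to a Hilbert space. □

**Remark 3.3.** The systems used to derive (b) from (a) are $C^\infty$, satisfy the classical Lipschitz condition, and have condition number $\beta(f'(0))\|f'(0)\|=1$. The obstruction therefore remains if $C$ may depend on the condition number, as it does in [20].

## 4. Applications

We first consider the two averages treated in [20]. The Kantorovich type condition has constant $L$, so that $a=\beta^2\eta L$. The Smale type condition has $L(\mu)=2\gamma\beta^{-1}(1-\gamma\mu)^{-3}$ for $\mu<1/\gamma$, so that $a=2\alpha$ with $\alpha=\beta\eta\gamma$. Theorem 3.2 gives the following.

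**Corollary 4.1.** *Consider $C^2$ systems of type $(L,\beta,\eta)$ with values in $\mathbb Y$. Newton's method converges locally if $\beta^2\eta L<\kappa$ under the Kantorovich type condition, and if $\alpha<\kappa/2$ under the Smale type condition. Neither constant can be increased, even for quadratic systems of rank one.*

For Euclidean norms we recover the threshold $1$, which is classical in the full rank case [6, Section 10.2]. Next we consider fitting in the $p$-norm.

**Corollary 4.2.** *Let $\mathbb Y$ be a real $L^p$ space of dimension at least three, for example $\mathbb R^n$ with the $p$-norm and $n\ge3$.*

(i) *If $1<p\le2$, then Theorem 3.2 holds with $\kappa=p-1$, and its side condition is automatic.*

(ii) *If $2<p<\infty$, then $\kappa=0$, and property (a) of Corollary 3.2 holds exactly when $L(\mu)=O(\mu^{p-2})$ as $\mu\to0$. If $p\in\{1,\infty\}$, then $\kappa=0$, and that property holds for no average $L$.*

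(iii) *Put $\sigma=(p-1)/(p-2)$ if $2<p<\infty$, and $\sigma=1$ if $p\in\{1,\infty\}$. There are $c_p,C_p>0$ such that the following holds for all small $\eta>0$ and systems of type $(1,1,\eta)$ with $U=\mathbb X$. Every Newton sequence with $d(x_0,Z)\le1/108$ eventually satisfies*

$$d(x_n,Z)\le C_p\eta^\sigma.$$

*For some such system, every sequence with $d(x_0,Z)\ge c_p\eta^\sigma$ satisfies $d(x_n,Z)\ge c_p\eta^\sigma$ for all $n$.*

(iv) *Property (a) of Theorem 3.3 holds if and only if $p=2$.*

*Proof.* For $1<p<\infty$ the norm is Fréchet smooth. Hanner's formulas [10] are

$$(1-\delta+\varepsilon/2)^p+|1-\delta-\varepsilon/2|^p=2\qquad(1<p\le2),$$

$$\delta=1-\big(1-(\varepsilon/2)^p\big)^{1/p}\qquad(2\le p<\infty).$$

The first gives $\delta(\varepsilon)\sim(p-1)\varepsilon^2/8$, which proves (i). The second gives

$$p^{-1}(\varepsilon/2)^p\le\delta(\varepsilon)\le(\varepsilon/2)^p.\tag{4.1}$$

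For $p\in\{1,\infty\}$ we have $\delta\equiv0$. Since $L$ is nondecreasing, $\Lambda(t)=O(t^{p-1})$ is equivalent to $L(\mu)=O(\mu^{p-2})$. Thus (ii) follows from Corollary 3.2.

For (iii), the hypotheses of Theorem 3.1(i) hold for $C_p\eta^\sigma\le t\le1/108$ with a suitable $C_p$. This follows from (4.1) when $2<p<\infty$, and we may take $C_p=16$ in the other two cases. Taking $t=\max\{d(x_n,Z),C_p\eta^\sigma\}$ at each step gives the upper bound. Similarly, the hypotheses of Theorem 3.1(ii) hold for $t=c_p\eta^\sigma$ when $c_p$ is small enough, which gives the lower bound.

For (iv), the case $p=2$ follows from Theorem 3.3 with $M=1$. By (ii), it remains to exclude $1<p<2$. The space $\mathbb Y$ contains an isometric copy of $\mathbb R^3$ with the $p$-norm. For small $s>0$, define $\varepsilon>0$ by

$$\varepsilon^ps^{p-1}=(1+s)^{p-1}-(1-s)^{p-1}.$$

Then $\varepsilon^p\sim2(p-1)s^{2-p}\to0$ as $s\to0$. Put

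$$\rho=(1,1,0),\qquad v=(1,-1,\varepsilon),\qquad w=(0,0,2\varepsilon s),\qquad E=\mathbb Rv.$$

Differentiating the $p$th power of the norm shows that $P_E\rho=0$ and $P_E(\rho+w)=sv$. So the Lipschitz constant of $P_E$ is at least $1/(2\varepsilon)$, and property (b) of Theorem 3.3 fails. □
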